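# Optimal normal approximation of deep random Gaussian neural networks under a fourth moment condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case error in the Gaussian approximation of a deep random Gaussian neural network evaluated at one input. The activation function $\sigma$ is only assumed measurable, with $C_b+C_W\sigma^2$ of relative variance at most $v$ under the infinite-width law of each hidden layer. For $v\neq2$, hidden widths $n_1,\dots,n_L$ and output dimension $d$, the worst-case convex and total variation distances are both of order
$$\min\Big\{1,\sum_{k=1}^L\frac{v}{n_k}\big(1+d\,\Lambda(v)^{2(L-k)}\big)\Big\},$$
up to constants depending only on $v$. The factor $\Lambda$ is explicit, $\Lambda(2)=1$, and $\Lambda(v)\sim\log v$ as $v\to\infty$. For $v=2$ and equal widths $n$, the worst-case error vanishes if and only if $L(d+L)=o(n)$. For Lipschitz activations with $C_W\mathrm{Lip}(\sigma)^2\le g$, where $g>1$, we also find the best base for the exponential growth of the error with the depth. It grows like $\log g$, whereas the known bounds involve powers of $g$.

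**Contents.** 1. Introduction. 2. Preliminaries. 3. Random neural networks. 4. The amplification factor of a layer. 5. A key estimate for the collective observables. 6. Networks with large fluctuations. 7. Normal approximation of deep random Gaussian NNs. 8. Localization of the output.

## 1. Introduction

Neural networks (NNs) with independent Gaussian weights and biases model both Bayesian priors and the starting point of training; see [17]. Their output becomes Gaussian as the hidden layers widen. This was shown by Neal [14] for one hidden layer, and a general theorem for deep networks is due to Hanin [10].

The error at finite width has been studied intensively. Basteri and Trevisan [2] proved a Wasserstein bound of order $n^{-1/2}$ in the width $n$ for Lipschitz activations. The rate $n^{-1}$ was obtained by Favaro, Hanin, Marinucci, Nourdin and Peccati [9] in dimension one, and by Trevisan [18] and Celli and Peccati [6] in any fixed dimension. Higher order expansions are given in [5, 15]. These $n^{-1}$ results concern a fixed depth and a sufficiently regular activation. Bounds for general activations that display every parameter, such as those of [1, 2, 4], have the slower rate $n^{-1/2}$.

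Our starting point is the paper of Apollonio, De Canditiis, Franzina, Stolfi and Torrisi [1]. For a shallow network they bound the total variation distance by $2\sqrt{v_1/n_1}$, where $v_1$ is a normalized fourth moment of the activation, and they need no other assumption. For a deep network they impose a Lipschitz-type condition on the activation. Their bound on the convex distance then contains the output dimension to the power $59/24$, and a multiple of the Lipschitz-type constant raised to the depth. We ask whether the assumption made for shallow networks suffices for deep ones, and what the best possible bound is.

The main contribution of this paper answers both questions. Let $v_\ell$ bound the analogue of $v_1$ at layer $\ell$, computed under the infinite-width law only. Theorem 7.1 shows that the largest possible convex distance and the largest possible total variation distance are both of order $\min\{1,\mathcal R\}$, where
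$$\mathcal R:=\sum_{k=1}^L\frac{v_k}{n_k}\Big(1+d\prod_{j=k+1}^L\Lambda(v_j)^2\Big).\tag{1.1}$$
This holds when all $v_\ell\ge2+\varepsilon$ or all $v_\ell\in[\varepsilon,2-\varepsilon]$, with constants depending on $\varepsilon$ alone. The depth $L$, the widths $n_k$ and the output dimension $d$ are arbitrary. The factor $\Lambda(v)$ equals $\sqrt{v/2}$ for $v\le2$ and grows like $\log v$.

The upper bound requires no continuity of the activation. The lower bound is realized by smooth compactly supported activations, which satisfy the hypotheses of [1].

The value $v=2$, which corresponds to the kurtosis of a Gaussian variable, is critical. For constant $v_\ell=v$ and equal widths, the Gaussian approximation is guaranteed exactly when $n$ is much larger than
$$d+L\quad(v<2),\qquad L(d+L)\quad(v=2),\qquad d\,\Lambda(v)^{2L}\quad(v>2);$$
see Corollary 7.5.

For Lipschitz activations with $C_W\mathrm{Lip}(\sigma)^2=g>1$, each layer costs a factor at least $4\sqrt6\,g$ in [1] and a factor $\sqrt g$ in [2]. Theorem 7.6 shows that, for the convex and total variation distances, the best factor is an explicit number $\mu(g)<\sqrt g$ with $\mu(g)\sim\log g$. The extremal activation is soft thresholding.

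Under our assumption the collective observables need not be integrable, so the $L^2$ estimate on which [1] rests is unavailable. We move all derivatives onto the Gaussian density and follow the conditional variance through the layers with Lyapunov functions of at most linear growth. These are chosen so that no constant factor is lost at any layer. For the lower bounds we show that one activation can imitate a different activation in each layer, and then design the layers separately.

The paper is organized as follows. Section 2 treats Gaussian scale mixtures. Section 3 introduces the networks and recalls earlier bounds. Section 4 computes $\Lambda$ and $\mu$. Section 5 proves the key upper estimate, and Section 6 contains the constructions for the lower bounds. The main theorems are in Section 7, and Section 8 discusses localization of the output.

## 2. Preliminaries

Throughout, $Z$ is a standard Gaussian variable, $\mathbf Z$ is a standard Gaussian vector in $\mathbb R^d$, and $\mathbb E[U;A]:=\mathbb E[U\mathbf 1_A]$. The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless a dependence is stated.

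### 2.1. Distances between probability measures

For random vectors $\mathbf U,\mathbf V$ in $\mathbb R^d$, the total variation distance $d_{TV}(\mathbf U,\mathbf V)$ is the supremum of $|\mathbb P(\mathbf U\in B)-\mathbb P(\mathbf V\in B)|$ over Borel sets $B$. The convex distance $d_c(\mathbf U,\mathbf V)$ is the same supremum over convex Borel sets. Thus $d_c\le d_{TV}\le1$, and both distances are invariant under a common dilation.

### 2.2. Gaussian scale mixtures

Part (i) of the next lemma is a truncated form of the second order expansion behind the rate $n^{-1}$ in [6, 9, 15, 18].

**Lemma 2.1.** *Let $T=1+X$ be a positive random variable and $A$ an event, with $(T,\mathbf 1_A)$ independent of $\mathbf Z$. Then:*

(i) $d_{TV}(\sqrt T\,\mathbf Z,\mathbf Z)\le\mathbb P(A^c)+C\sqrt d\,|\mathbb E[\sin X;A]|+Cd\,\mathbb E[\min\{X^2,1\};A]$. *If $|X|\le1$ on $A$, then $\sin X$ may be replaced by $X$.*

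(ii) $d_c(\sqrt T\,\mathbf Z,\mathbf Z)\ge c\,\mathbb E\min\{dX^2,1\}$.

*Proof of (i).* Let $p_t$ be the density of $\sqrt t\,\mathbf Z$, and put $s_t(y)=(\|y\|^2/t-d)/(2t)$. The derivatives in $t$ are $\dot p_t=s_tp_t$ and $\ddot p_t=(s_t^2+\dot s_t)p_t$. Hence $\|\dot p_1\|_{L^1}\le\sqrt d$ and $\|\ddot p_t\|_{L^1}\le2d/t^2$. It follows that
$$\|p_{1+x}-p_1-(\sin x)\dot p_1\|_{L^1}\le Cd\min\{x^2,1\},\qquad x>-1,$$
by Taylor's formula if $|x|\le1/2$ and by the triangle inequality otherwise. Put $x=X$ and integrate over $A$. The last assertion follows from $|\sin x-x|\le x^2$.

*Proof of (ii).* The function $\phi(r)=(r/d)^{d/2}e^{-(r-d)/2}$ is unimodal on $[0,\infty)$, with values in $[0,1]$. So each set $\{y:\phi(\|y\|^2)>s\}$, $0<s<1$, is a difference of two centered balls. With $Q=\|\mathbf Z\|^2$, integration over $s$ gives
$$\mathbb E\phi(Q)-\mathbb E\phi(TQ)\le2d_c(\sqrt T\,\mathbf Z,\mathbf Z).$$
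For $t=1+x$, a Gamma integral gives
$$\frac{\mathbb E\phi(tQ)}{\mathbb E\phi(Q)}=\Big(\frac{4t}{(1+t)^2}\Big)^{d/2}=\Big(1-\frac{x^2}{(2+x)^2}\Big)^{d/2}\le e^{-d\min\{x^2,1\}/18}.$$
The digamma function satisfies $\psi(y)\ge\log y-1/y$, so $\mathbb E\log(Q/d)\ge-2/d$. By Jensen's inequality $\mathbb E\phi(Q)\ge1/e$, and the claim follows. $\square$

## 3. Random neural networks

Fix positive integers $L,n_0,\dots,n_L$ and $d=n_{L+1}$, a Borel function $\sigma:\mathbb R\to\mathbb R$, constants $C_b,C_W>0$ and an input $\mathbf x\in\mathbb R^{n_0}$. The random Gaussian NN is
$$z_i^{(1)}=b_i^{(1)}+\sum_{j=1}^{n_0}W_{ij}^{(1)}x_j,\qquad z_i^{(\ell+1)}=b_i^{(\ell+1)}+\sum_{j=1}^{n_\ell}W_{ij}^{(\ell+1)}\sigma(z_j^{(\ell)}),\quad1\le\ell\le L,$$
with independent $b_i^{(\ell)}\sim\mathcal N(0,C_b)$ and $W_{ij}^{(\ell)}\sim\mathcal N(0,C_W/n_{\ell-1})$. Its infinite-width variances are the iterates of the length map [16]:
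$$K_1=C_b+C_W\|\mathbf x\|^2/n_0,\qquad K_{\ell+1}=\Phi(K_\ell),\qquad\Phi(K):=C_b+C_W\mathbb E\sigma(\sqrt KZ)^2.$$
We compare the output $\mathbf z^{(L+1)}\in\mathbb R^d$ with $\mathbf z:=\sqrt{K_{L+1}}\,\mathbf Z$.

**Definition 3.1.** A *profile* is a Borel function $Y:\mathbb R\to[0,\infty)$ with $\mathbb EY(Z)=1$ and $v(Y):=\mathrm{Var}\,Y(Z)<\infty$. Its *slope* is
$$\chi(Y):=\tfrac12\mathbb E[Y(Z)(Z^2-1)].$$
The *chain* of the profiles $Y_1,\dots,Y_L$ is
$$T_1=1,\qquad T_{\ell+1}=\frac1{n_\ell}\sum_{j=1}^{n_\ell}Y_\ell(\sqrt{T_\ell}\,Z_{\ell j}),\qquad X_\ell:=T_\ell-1,$$
where the $Z_{\ell j}$ are independent standard Gaussian variables.

Suppose that $\mathbb E\sigma(\sqrt{K_\ell}Z)^4<\infty$ for $\ell=1,\dots,L$. The profiles of the network are then
$$Y_\ell(z)=\frac{C_b+C_W\sigma(\sqrt{K_\ell}\,z)^2}{K_{\ell+1}}.\tag{3.1}$$
Given the first $\ell$ layers, the $z_i^{(\ell+1)}$ are independent centered Gaussian variables with variance $C_b+C_W\mathcal O_\ell$, where $\mathcal O_\ell=n_\ell^{-1}\sum_j\sigma(z_j^{(\ell)})^2$ is the collective observable. By induction this variance has the law of $K_{\ell+1}T_{\ell+1}$. Hence, with $\mathbf Z$ independent of the chain,
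$$d_s(\mathbf z^{(L+1)},\mathbf z)=d_s(\sqrt{T_{L+1}}\,\mathbf Z,\mathbf Z),\qquad s=c,TV.\tag{3.2}$$
The number $1+v(Y_\ell)$ is at most the uncentered kurtosis of $\sigma(\sqrt{K_\ell}Z)$, and would equal it for $C_b=0$.

**Definition 3.2.** Fix the architecture and a vector $\mathbf v=(v_1,\dots,v_L)$ of positive numbers. For $s=c,TV$, let $\Delta_s(\mathbf v)$ be the supremum of $d_s(\mathbf z^{(L+1)},\mathbf z)$ over all $\sigma,C_b,C_W,\mathbf x$ for which (3.1) defines profiles with $v(Y_\ell)\le v_\ell$ for every $\ell$.

### 3.1. Some related literature

In our notation, Theorems 4.1 and 6.1 of [1] give the following.

**Theorem 3.3 ([1]).** (i) *If $L=d=1$ and $0<v(Y_1)<\infty$, then $d_{TV}(\mathbf z^{(2)},\mathbf z)\le2\sqrt{v(Y_1)/n_1}$.*

(ii) *Suppose that $\mathbb E\sigma(\kappa Z)^4<\infty$ for every $\kappa$. Suppose also that a polynomial $P$ with nonnegative coefficients satisfies*
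$$\big|\sigma(z\sqrt{C_b+C_Wa_2})^2-\sigma(z\sqrt{C_b+C_Wa_1})^2\big|\le P(|z|)\,|a_2-a_1|$$
*for all $z\in\mathbb R$ and $a_1,a_2\ge0$. Then, with $c_k^2=2\mathbb E\sigma(\sqrt{K_k}Z)^4$,*
$$d_c(\mathbf z^{(L+1)},\mathbf z)\le C(C_b,C_W)\,d^{59/24}\sum_{k=1}^L\big(4\sqrt2\,\|P(|Z|)\|_{L^2}\big)^{L-k}\frac{c_k}{\sqrt{n_k}}.$$

For Lipschitz $\sigma$ and $g=C_W\mathrm{Lip}(\sigma)^2$, the polynomial of [1, Proposition 5.2] makes the base at least $4\sqrt6\,g$. The 2-Wasserstein bound of [2] has a similar form, with base $\sqrt g$. Shallow networks with smooth activation were treated earlier in [3].

Celli [4] gives explicit bounds of order $n^{-1/2}$ for Lipschitz activations and non-Gaussian weights. They allow depth of order $(\log n)^{1/3}$ in general, and greater depth for special activations. Celli and Peccati [6] prove $d_{TV}=O(1/n)$ at fixed depth and output dimension, for comparable widths and under smoothness and growth conditions on $\sigma$. Unlike the present paper, [2, 4, 6] allow several inputs.

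Long and Sedghi [13] prove convergence in probability of the layer lengths under very weak conditions on $\sigma$. The slope $\chi$ is a normalized form of the parallel susceptibility of [11, 17], where the linear recursion (5.1) below appears as the leading term of an expansion in $1/n$.

## 4. The amplification factor of a layer

To first order, a layer multiplies the error $X_\ell$ by the slope of its profile. We therefore define
$$\Lambda(v):=\sup\{|\chi(Y)|:\ Y\text{ is a profile},\ v(Y)\le v\}.$$
This function is nondecreasing. Note that every profile has $\chi(Y)\ge-1/2$.

**Proposition 4.1.** (i) *For $0<v\le2$ we have $\Lambda(v)=\sqrt{v/2}$. It is attained by $Y_v^*(z)=1+\sqrt{v/2}\,(z^2-1)$.*

(ii) *For $v>2$ there is $a>0$ such that $Y_v^*(z)=(z^2-a)_+/\mathbb E(Z^2-a)_+$ has variance $v$, and*
$$\Lambda(v)=\chi(Y_v^*)=1+\frac{a}{\mathbb E[Z^2-a\mid Z^2>a]}.$$
*Moreover $1<\Lambda(v)\le1+2\log(1+v)$, and $\Lambda(v)\sim\log v$ as $v\to\infty$.*

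*Proof.* Part (i) is the Cauchy–Schwarz inequality for $Y(Z)-1$ and $Z^2-1$, that is, the Cramér–Rao inequality.

For (ii), let $p=\mathbb P(Z^2>a)$, and let $O$ have the law of $Z^2-a$ given $Z^2>a$. Its density is proportional to $(a+s)^{-1/2}e^{-s/2}$ on $s>0$. By monotonicity of the likelihood ratios, $O$ lies stochastically between chi-square variables with one and two degrees of freedom. The profile proportional to $(z^2-a)_+$ has second moment $\mathbb EO^2/(p(\mathbb EO)^2)$. If its variance is $v$, we obtain
$$1\le\mathbb EO\le2,\qquad\mathbb EO^4\le C,\qquad1/p\le1+v\le8/p.\tag{4.1}$$
This variance is continuous in $a$, equals $2$ at $a=0$, and tends to infinity with $a$. So the required $a$ exists.

For any profile with $v(Y)\le v$,
$$2\chi(Y)+1-a=\mathbb E[Y(Z)(Z^2-a)]\le\mathbb E[Y(Z)(Z^2-a)_+]\le\sqrt{1+v}\,\|(Z^2-a)_+\|_{L^2},$$
with equality for $Y_v^*$. Gaussian integration by parts gives
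$$\chi(Y_v^*)=\tfrac12\mathbb E[Z(Y_v^*)'(Z)]=1+a/\mathbb EO.$$
Since this exceeds $1/2$, it equals $\Lambda(v)$. The upper bound follows from (4.1) and $p\le e^{-a/2}$. As $v\to\infty$ we have $a\to\infty$, $\mathbb EO\to2$ and $\log v\sim\log(1/p)\sim a/2$. $\square$

For $g>1$, let $\alpha>0$ solve $g\,\mathbb E(|Z|-\alpha)_+^2=1$, and put
$$\mu(g):=g\,\mathbb P(|Z|>\alpha).\tag{4.2}$$
By the implicit function theorem, $\mu$ is smooth on $(1,\infty)$.

**Proposition 4.2.** *Let $g>1$, and let $Y$ be a profile with $\mathrm{Lip}(\sqrt Y)^2\le g$. Then $v(Y)\le4g$ and $|\chi(Y)|\le\mu(g)$. The profile $g(|z|-\alpha)_+^2$ has slope $\mu(g)$. The function $\mu$ is nondecreasing, $1<\mu(g)<\sqrt g$, and $\mu(g)\sim\log g$ as $g\to\infty$.*

*Proof.* The Gaussian Poincaré inequality gives $v(Y)\le\mathbb EY'(Z)^2\le4g$. Let $u(z)=\sqrt g(|z|-\alpha)_+$. Two integrations by parts give
$$\chi(u^2)=g\,\mathbb E[|Z|(|Z|-\alpha)_+]=\mu(g).$$
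The middle expression exceeds $g\,\mathbb E(|Z|-\alpha)_+^2=1$, and it is less than $\sqrt g$ by Cauchy–Schwarz. As $g\to\infty$,
$$\mu(g)=1/\mathbb E\big[(|Z|-\alpha)^2\,\big|\,|Z|>\alpha\big]\sim\alpha^2/2\sim\log g.$$

For extremality we use a single crossing argument, as in [12]. The even function $y(z)=\sqrt{(Y(z)+Y(-z))/2}$ is $\sqrt g$-Lipschitz. Thus $y-u$ is nonnegative on $[0,\alpha]$ and nonincreasing on $[\alpha,\infty)$. Since $\mathbb Ey(Z)^2=\mathbb Eu(Z)^2$, there is $z_0\ge0$ with $y\ge u$ on $[0,z_0]$ and $y\le u$ on $[z_0,\infty)$. Therefore
$$2\chi(Y)-2\chi(u^2)=\mathbb E[(y(Z)^2-u(Z)^2)(Z^2-z_0^2)]\le0.$$
This extremal property also shows that $\mu$ is nondecreasing. $\square$

## 5. A key estimate for the collective observables

Given positive numbers $v_\ell$ and $\lambda_\ell$, define
$$S_1=0,\qquad S_{\ell+1}=\lambda_\ell^2S_\ell+v_\ell/n_\ell,\tag{5.1}$$
and put
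$$\Pi_k:=\prod_{j=k+1}^L\lambda_j,\qquad S:=S_{L+1}=\sum_{k=1}^L\frac{v_k}{n_k}\Pi_k^2,\qquad\Sigma:=\sum_{k=1}^L\frac{v_k}{n_k}.$$
For $\lambda_\ell=\Lambda(v_\ell)$ we have $\mathcal R=\Sigma+dS$.

**Theorem 5.1.** *Consider the chain of profiles with $v(Y_\ell)\le v_\ell$, and write $X=X_{L+1}$.*

(i) *Let $\rho>1$ and $M\ge1$. Suppose that $\lambda_\ell\ge\max\{\rho,|\chi(Y_\ell)|\}$ and $\log(e+v_\ell)\le M\lambda_\ell$ for all $\ell$. Then*
$$\mathbb E\min\{X^2,1\}+|\mathbb E\sin X|\le C(\rho,M)\,S.$$

(ii) *Suppose that $\varepsilon\le v_\ell\le2-\varepsilon$ and $\lambda_\ell=\Lambda(v_\ell)$ for all $\ell$, where $\varepsilon>0$. There is an event $A\subset\{|X|\le1\}$ such that, with $C=C(\varepsilon)$,*
$$\mathbb P(A^c)\le C\Sigma,\qquad|\mathbb E[X;A]|\le C\sum_k\frac{v_k}{n_k}\Pi_k,\qquad\mathbb E[X^2;A]\le CS.$$

(iii) *Suppose that $v_\ell=2$ for all $\ell$. There is an event $A\subset\{|X|\le1\}$ such that*
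$$\mathbb P(A^c)\le CL\Sigma,\qquad|\mathbb E[X;A]|\le C\sqrt L\,\Sigma,\qquad\mathbb E[X^2;A]\le C\Sigma.$$

The proof uses the following lemma on one layer. The noise $\xi$ in it may have infinite variance for every $x>0$. The lemma shows that this costs only a term $x^4$.

**Lemma 5.2.** *Let $Y$ be a profile with slope $\chi$ and $v(Y)\le v$. Put $\beta=\log(e+v)$, and let $|x|\le1/(16\beta)$. For independent standard Gaussian $Z_j$, set*
$$X'=\frac1n\sum_{j=1}^nY(\sqrt{1+x}\,Z_j)-1,\qquad f(x)=\mathbb EX',\qquad\xi=X'-f(x).$$
*Then $X'$ is integrable, and*
$$|f(x)-\chi x|\le C\beta^2x^2,\tag{5.2}$$
$$|f(x)-\chi x|\le x^2\sqrt{v-2\chi^2},\qquad f(x)^2\le\frac v2\,x^2(1+2x^2),\tag{5.3}$$
$$\mathbb E\min\{\xi^2,|\xi|\}\le C(v/n+x^4).\tag{5.4}$$
*Consequently, for every $\phi\in C^1(\mathbb R)$,*
$$|\mathbb E\phi(X')-\phi(f(x))|\le C\big(\|\phi'\|_\infty+\mathrm{Lip}(\phi')\big)(v/n+x^4),\tag{5.5}$$
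*provided the right side is finite.*

*Proof.* The density of $\mathcal N(0,1+s)$ with respect to $\mathcal N(0,1)$ is
$$r_s(z)=(1+s)^{-1/2}\exp\frac{sz^2}{2(1+s)}.$$
For $|s|\le|x|$ we have $r_s(z)\le2e^{|x|z^2/2}$ and $\mathbb Er_s(Z)^2=(1-s^2)^{-1/2}$. In particular $f(x)=\mathbb E[Y(Z)r_x(Z)]-1$ is finite.

*Proof of (5.2).* By Cauchy–Schwarz,
$$\mathbb E[Y(Z)e^{Z^2/8}]\le2e^{\beta/2}.\tag{5.6}$$
Jensen's inequality for the probability measure $Y(Z)\,d\mathbb P$ then gives $\mathbb E[Y(Z)e^{Z^2/(8\beta)}]\le4$. For $|s|\le|x|$,
$$|\partial_s^2r_s(z)|\le C(1+z^4)e^{|x|z^2/2}\le C\beta^2e^{z^2/(8\beta)}.$$
Since $\partial_sr_s(z)|_{s=0}=(z^2-1)/2$, Taylor's formula proves (5.2).

*Proof of (5.3).* This is a variant of the Chapman–Robbins inequality [7]. Let $H=Z^2-1$. The variables $Y(Z)-1-\chi H$ and $r_x(Z)-1-xH/2$ are both orthogonal to $1$ and $H$, and their inner product is $f(x)-\chi x$. The squared norm of the first is at most $v-2\chi^2$. That of the second is $(1-x^2)^{-1/2}-1-x^2/2\le x^4$. This proves the first inequality. The second follows from
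$$\big(|\chi x|+x^2\sqrt{v-2\chi^2}\big)^2\le v(x^2/2+x^4).$$

*Proof of (5.4).* The case $x=0$ is clear. Otherwise let $G=\sqrt{1+x}\,Z$, and write $Y(G)-1=W'+W''$ with $W'=(Y(G)-1)\mathbf 1\{G^2\le1/|x|\}$.

Where $z^2\le1/|x|$ we have $r_x(z)\le4$, so $\mathbb EW'^2\le4v$. Elsewhere $r_x(z)\le2e^{z^2/8-1/(16|x|)}$. By (5.6) and $\beta\le1/(16|x|)$,
$$\mathbb E|W''|\le Ce^{\beta/2-1/(16|x|)}\le Ce^{-1/(32|x|)}\le Cx^4.$$
Split $\xi=\xi'+\xi''$ into the corresponding centered averages. Then $\mathbb E\xi'^2\le4v/n$ and $\mathbb E|\xi''|\le Cx^4$. Considering which of $|\xi'|,|\xi''|$ is larger shows that $\min\{\xi^2,|\xi|\}\le4\xi'^2+2|\xi''|$. This proves (5.4).

Finally, (5.5) follows from $\mathbb E\xi=0$ and
$$|\phi(f+\xi)-\phi(f)-\phi'(f)\xi|\le\min\{\mathrm{Lip}(\phi')\xi^2,\,2\|\phi'\|_\infty|\xi|\}.\qquad\square$$

*Proof of Theorem 5.1.* When considering one layer we drop its index, condition on $X_\ell=x$, and write $X'=X_{\ell+1}$.

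*Proof of (i).* Let $b=\rho/(\rho-1)$, so that $1+b/\rho=b$. For a constant $B\ge16Mb$ to be chosen, put
$$h(x)=\frac{|x|}{1+B|x|},\qquad V=h^2.$$
Then $V\le B^{-2}$, $|V'(x)|\le2\min\{|x|,1\}$ and $\mathrm{Lip}(V')\le2$. Also $\min\{|x|,1\}\le(1+B)h(x)$. We claim that, for a suitable $B=B(\rho,M)$ and all $x\ge-1$,
$$\mathbb EV(X')\le\lambda^2V(x)+Cv/n,\tag{5.7}$$
$$|\mathbb E\sin X'-\chi\sin x|\le C(\rho,M)\big(\lambda^2V(x)+v/n\big).\tag{5.8}$$
Put $y=\lambda|x|$ and $q=y/(1+By/\rho)$. Since $\lambda\ge\rho$, we have $\lambda h(x)\ge q$.

Suppose first that $By\ge b$. Then $\lambda h(x)\ge q\ge1/B$, so (5.7) is trivial. The left side of (5.8) is at most $1+(1+B)\lambda h(x)\le C(B)\lambda^2V(x)$.

Suppose now that $By<b$. Then $\beta|x|\le My\le1/16$, so Lemma 5.2 applies and $|f(x)|\le y+CM^2y^2$. By (5.5) and $x^4\le y^3$,
$$\mathbb EV(X')\le V(y)+C_1y^3+Cv/n,$$
where $C_1$ depends on $M$ but not on $B$. On the other hand,
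$$q^2-V(y)=(q-h(y))(q+h(y))\ge\frac{By^2}{b(1+b)^2}\cdot\frac{2y}{1+b}.$$
Choosing $B\ge C_1b(1+b)^3$ proves (5.7). By (5.2), (5.5) and $|\sin s-s|\le s^2$, the left side of (5.8) is at most $C(M)(y^2+v/n)$. Since $y\le bq\le b\lambda h(x)$, this proves (5.8).

Iterating (5.7) gives $\mathbb EV(X_\ell)\le CS_\ell$, which bounds $\mathbb E\min\{X^2,1\}$. By (5.8), the numbers $m_\ell=|\mathbb E\sin X_\ell|$ satisfy $m_{\ell+1}\le\lambda_\ell m_\ell+C_2S_{\ell+1}$, with $C_2=C_2(\rho,M)$. As $\lambda_\ell S_\ell\le S_{\ell+1}/\rho$, induction gives $m_\ell\le bC_2S_\ell$.

*Notation for (ii) and (iii).* Since $v_\ell\le2$, Lemma 5.2 applies for $|x|\le1/32$. For some $\delta\le1/32$, let $A_\ell=\{|X_j|\le\delta\text{ for all }j\le\ell\}$ and $A=A_{L+1}$. Put
$$s_\ell=\mathbb E[X_\ell^2;A_\ell],\qquad m_\ell=|\mathbb E[X_\ell;A_\ell]|,\qquad e_\ell=\mathbb E[|X_{\ell+1}|;A_\ell\setminus A_{\ell+1}].$$
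With $\chi_\ell=\chi(Y_\ell)$, Markov's inequality and (5.3) give
$$\mathbb P(A^c)\le\frac1\delta\sum_{\ell=1}^Le_\ell,\qquad m_{\ell+1}\le|\chi_\ell|m_\ell+s_\ell\sqrt{v_\ell-2\chi_\ell^2}+e_\ell.\tag{5.9}$$

*Proof of (ii).* Here $\varepsilon/2\le\lambda_\ell^2\le\rho^2$, where $\rho:=\sqrt{1-\varepsilon/2}$. For $B\ge1$, let $V(x)=x^2+Bx^4$ on $|x|\le B^{-1/2}$. Extend $V$ to a $C^1$ function that is affine on each remaining half-line. Then $\|V'\|_\infty$ and $\mathrm{Lip}(V')$ are bounded by absolute constants.

Take $\delta\le B^{-1/2}$ with $\rho(1+2\delta^2)^2\le1$. For $|x|\le\delta$, (5.3) gives $f(x)^2\le\rho x^2$ and $f(x)^4\le\rho\lambda^2x^4$. Hence, by (5.3) and (5.5),
$$\mathbb EV(X')\le\lambda^2\big(x^2+(2+B\rho)x^4\big)+C_0(v/n+x^4),$$
with $C_0$ absolute. Fix $B$ with $B(1-\rho)\ge2+2C_0/\varepsilon$, and then fix $\delta$. The right side is now at most $\lambda^2V(x)+C_0v/n$. Since $V\ge0$, iteration gives
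$$s_\ell\le\mathbb E[V(X_\ell);A_\ell]\le C_0S_\ell.$$

In the rest of this part, constants depend on $\varepsilon$. If $|x|\le\delta<|X'|$, then $|\xi|\ge(1-\sqrt\rho)|X'|$, and so $|X'|\le C\min\{\xi^2,|\xi|\}$. By (5.4),
$$e_\ell\le C(v_\ell/n_\ell+s_\ell)\le CS_{\ell+1}.$$
Since $\sum_\ell S_{\ell+1}\le\Sigma/(1-\rho^2)$, (5.9) gives $\mathbb P(A^c)\le C\Sigma$. It also gives $m_{\ell+1}\le\lambda_\ell m_\ell+CS_{\ell+1}$. Therefore
$$m_{L+1}\le C\sum_{\ell=1}^L\Pi_\ell S_{\ell+1}\le C\sum_{k=1}^L\frac{v_k}{n_k}\Pi_k\sum_{\ell\ge k}\rho^{\ell-k}\le C\sum_{k=1}^L\frac{v_k}{n_k}\Pi_k.$$

*Proof of (iii).* Take $\delta=1/(32\sqrt L)$. Let $V(x)=x^2$ for $|x|\le1$, and $V(x)=2|x|-1$ otherwise. For $|x|\le\delta$, (5.3) and (5.5) give
$$\mathbb EV(X')\le x^2+Cx^4+C/n\le(1+C/L)V(x)+C/n.$$
Let $\tau$ be the first index with $|X_\tau|>\delta$. Iteration gives $\mathbb EV(X_{\ell\wedge\tau})\le C\Sigma$ for $\ell\le L+1$. Thus $s_\ell\le C\Sigma$. Since $V(x)\ge\delta|x|$ for $|x|>\delta$, we also get $\sum_\ell e_\ell\le C\sqrt L\,\Sigma$, and hence $\mathbb P(A^c)\le CL\Sigma$.

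Finally, $|\chi_\ell|\le1$, so (5.9) yields
$$m_{L+1}\le C\Sigma\sum_{\ell=1}^L\sqrt{1-\chi_\ell^2}\prod_{j>\ell}|\chi_j|+\sum_{\ell=1}^Le_\ell.$$
The sum $\sum_\ell(1-\chi_\ell^2)\prod_{j>\ell}\chi_j^2$ telescopes and is at most $1$. By Cauchy–Schwarz, $m_{L+1}\le C\sqrt L\,\Sigma$. $\square$

## 6. Networks with large fluctuations

The first lemma lets us choose the profile of each layer freely, although the network has a single activation.

**Lemma 6.1.** *Let $Y_1,\dots,Y_L$ be continuous profiles with $v(Y_\ell)\le v_\ell$, where $v_\ell>0$. Their chain satisfies*
$$\Delta_c(\mathbf v)\ge c\,\mathbb E\min\{dX_{L+1}^2,1\}.$$
*This remains true if $\Delta_c$ is restricted to $C_b=C_W=1$ and $\sigma\in C_c^\infty(\mathbb R)$.*

*Proof.* Drive all chains by the same variables $Z_{\ell j}$. If profiles converge locally uniformly to continuous limits, then the chains converge almost surely, and so does the bounded quantity $\min\{dX_{L+1}^2,1\}$. If the limits are strictly positive, local uniform convergence on $\mathbb R\setminus\{0\}$ suffices.

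We make two approximations. Replacing $Y_\ell$ by $\eta+(1-\eta)Y_\ell$, with $\eta\downarrow0$, we may assume that $Y_\ell>0$ and $v(Y_\ell)<v_\ell$. Next, cut off $\sqrt{Y_\ell}$ near zero and infinity, mollify it, and renormalize. The resulting profiles converge to $Y_\ell$ locally uniformly away from zero and in Gaussian $L^2$. So we may assume instead that $Y_\ell=u_\ell^2$, with $u_\ell\in C_c^\infty(\mathbb R\setminus\{0\})$ and $v(Y_\ell)<v_\ell$.

Take $C_b=C_W=1$, an input with $K_1=N^2$, and
$$\sigma(y)=\sum_{j=1}^LN^{j+1}u_j(N^{-j}y).$$
Consider the rescaled functions
$$w_\ell(z):=N^{-\ell-1}\sigma(N^\ell z)=\sum_{j=1}^LN^{j-\ell}u_j(N^{\ell-j}z).$$
As $N\to\infty$, the terms with $j<\ell$ tend to zero uniformly, and those with $j>\ell$ eventually vanish on any compact set. Thus $w_\ell\to u_\ell$ locally uniformly. Moreover $|w_\ell(z)|\le|z|\sum_j\mathrm{Lip}(u_j)$.

The numbers $k_\ell=K_\ell/N^{2\ell}$ satisfy $k_1=1$ and
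$$k_{\ell+1}=N^{-2\ell-2}+\mathbb Ew_\ell(\sqrt{k_\ell}Z)^2.$$
By induction and dominated convergence, $k_\ell\to1$. The profiles of this network are $(N^{-2\ell-2}+w_\ell(\sqrt{k_\ell}z)^2)/k_{\ell+1}$. They converge to $Y_\ell$ locally uniformly and in Gaussian $L^2$. The network is therefore admissible for large $N$, and (3.2) and Lemma 2.1(ii) finish the proof. $\square$

The next lemma accounts for the term $dS$ in $\mathcal R$.

**Lemma 6.2.** *Let $Y_1,\dots,Y_L$ be profiles such that $t\mapsto Y_\ell(\sqrt t\,z)$ is convex and nondecreasing on $[0,\infty)$ for every $z$. Let $G_\ell(z)$ be its right derivative at $t=1$. Suppose that $v_\ell:=v(Y_\ell)$ and $\lambda_\ell:=\mathbb EG_\ell(Z)$ are positive and finite, that $\Sigma\le M$, and that*
$$\mathbb EU^2\le Mv_\ell,\qquad\mathbb EU^4\le Mv_\ell^3\tag{6.1}$$
*for both $U=Y_\ell(Z)-1$ and $U=G_\ell(Z)/\lambda_\ell-1$. Then $\mathbb P(X_{L+1}\ge c\sqrt S)\ge c$, with $c=c(M)$.*

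*Proof.* Let $\eta_\ell$ and $D_\ell$ be the averages over $j$ of $Y_\ell(Z_{\ell j})-1$ and of $G_\ell(Z_{\ell j})$. Convexity gives $X_{\ell+1}\ge D_\ell X_\ell+\eta_\ell$. Since $D_\ell\ge0$, we have $X_\ell\ge y_\ell$, where
$$y_1=0,\qquad y_{\ell+1}=D_\ell y_\ell+\eta_\ell.$$
The pair $(D_\ell,\eta_\ell)$ is independent of $y_\ell$. Hence $\mathbb Ey_\ell=0$ and $\mathbb Ey_{\ell+1}^2\ge\lambda_\ell^2\mathbb Ey_\ell^2+v_\ell/n_\ell$. In particular $\mathbb Ey_{L+1}^2\ge S$.

By (6.1) and $v_\ell/n_\ell\le M$, the average $\bar U$ of $n_\ell$ independent copies of $U$ satisfies
$$\mathbb E\bar U^4\le3M^2(v_\ell/n_\ell)^2+M(v_\ell/n_\ell)^3\le4M^2(v_\ell/n_\ell)^2.$$
We use the standard inequality $\|F+F'\|_{L^4}^2\le\|F\|_{L^4}^2+4\|F'\|_{L^4}^2$, valid when $\mathbb E[F'\mid F]=0$. To check it, call the two norms on the right $s$ and $t$. Then
$$\mathbb E(F+F')^4\le s^4+6s^2t^2+4st^3+t^4\le(s^2+4t^2)^2.$$
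Taking $F=\lambda_\ell y_\ell$ and $F'=(D_\ell-\lambda_\ell)y_\ell+\eta_\ell$ gives
$$\|y_{\ell+1}\|_{L^4}^2\le\lambda_\ell^2\Big(1+\frac{16Mv_\ell}{n_\ell}\Big)\|y_\ell\|_{L^4}^2+\frac{16Mv_\ell}{n_\ell}.$$
So $y=y_{L+1}$ satisfies $\|y\|_{L^4}^2\le16Me^{16M^2}S$. By Hölder's inequality,
$$\mathbb Ey_+=\tfrac12\mathbb E|y|\ge\frac{(\mathbb Ey^2)^{3/2}}{2(\mathbb Ey^4)^{1/2}}\ge c(M)\sqrt S.$$
The Paley–Zygmund inequality for $y_+$ completes the proof. $\square$

The term $\Sigma$ has a different origin. One exceptional neuron can move the variance into a region that the later layers are unlikely to leave.

**Lemma 6.3.** *Let $\varepsilon\in(0,1]$, and suppose that all $v_\ell\ge\varepsilon$. There are continuous profiles with $v(Y_\ell)\le v_\ell$ such that $\mathbb P(X_{L+1}\ge1)\ge c(\varepsilon)\min\{1,\Sigma\}$.*

*Proof.* For $R\ge1$ put $H=(64R)^2$. Let $J:\mathbb R\to[0,2H]$ be continuous, equal to $0$ on $[-R/2,R/2]$ and to $2H$ outside $(-R,R)$. Fix $R=R(\varepsilon)$ so large that $\mathbb EJ(Z)^2\le\varepsilon/16$.

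Put $\theta_\ell=\min\{1,v_\ell/n_\ell\}$ and $\delta_\ell=\theta_\ell/(32H^2n_\ell)$. Let $I_\ell:\mathbb R\to[0,n_\ell H]$ be continuous, equal to $n_\ell H$ on $[-\delta_\ell,\delta_\ell]$ and to $0$ outside $[-2\delta_\ell,2\delta_\ell]$. Then $\mathbb EI_\ell(Z)\le1/4$ and $\mathbb EI_\ell(Z)^2\le v_\ell/16$. Hence
$$Y_\ell=1-\mathbb E[I_\ell(Z)+J(Z)]+I_\ell+J$$
is a profile with $v(Y_\ell)\le v_\ell$ and $Y_\ell\ge\frac12+I_\ell+J$.

Suppose that $T_\ell<H$. If one of the $n_\ell$ arguments $\sqrt{T_\ell}Z_{\ell j}$ falls in $[-\delta_\ell,\delta_\ell]$, then $T_{\ell+1}\ge H$. Each does so with probability at least $\delta_\ell/(3\sqrt H)$. So $T_{\ell+1}\ge H$ with conditional probability at least $c_1\theta_\ell$, where $c_1=c_1(\varepsilon)\le1/4$.

Suppose that $T_\ell\ge H$. Each argument falls in $(-R,R)$ with probability at most $1/64$, and $T_{\ell+1}<H$ requires more than half of them to do so. By Chebyshev's inequality this has probability at most $1/(4n_\ell)$.

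Thus $q_\ell=\mathbb P(T_\ell\ge H)$ satisfies
$$q_{\ell+1}\ge q_\ell\Big(1-\frac1{4n_\ell}-c_1\theta_\ell\Big)+c_1\theta_\ell.$$
The right side increases with $q_\ell$. Since $1/n_\ell\le\theta_\ell/\varepsilon$, it is at least $\min\{q_\ell,c_1\varepsilon\}+c_1\theta_\ell/2$. Hence
$$q_{L+1}\ge\min\Big\{c_1\varepsilon,\frac{c_1}2\sum_\ell\theta_\ell\Big\}\ge c(\varepsilon)\min\{1,\Sigma\}.\qquad\square$$

At $v=2$, giving up $\theta^2$ of the slope leaves room for a curvature of order $\theta$. The last construction exploits this.

**Lemma 6.4.** *Let $\kappa\in(0,1]$. Suppose that all hidden widths equal $n\ge n_*(\kappa)$ and that $L\ge2\kappa\sqrt n$. There are continuous profiles with $v(Y_\ell)\le2$ such that $\mathbb P(X_{L+1}\ge1/2)\ge c(\kappa)$.*

*Proof.* Let $m=\lfloor\kappa\sqrt n\rfloor$ and $\theta=m^{-1/2}$, so that $m/n\le\theta^2$. We take $n_*$ large enough that $\theta\le1/20$. Use the profile $1$ in the first $L-2m$ layers and the profile $z^2$ in the next $m$. In the last $m$ layers use
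$$Y(z)=1+(1-\theta^2)(z^2-1)+\frac\theta3(z^4-6z^2+3).$$
This even polynomial has nonnegative coefficients, mean $1$, and variance $2(1-\theta^2)^2+8\theta^2/3\le2$. Moreover
$$F(t):=\mathbb EY(\sqrt tZ)=t+\theta(t-1)(t-1-\theta).$$
For $u\ge2\theta$ we have $F(e^u)/e^u\ge1+\theta(\cosh u-1)$, and therefore
$$\log\big(F(e^u)/e^u\big)\ge\frac\theta4\min\{u^2,1\}.\tag{6.2}$$

Let $t_0,\dots,t_m$ be the last $m+1$ values of the chain $T$. Then $\log t_0$ is a sum of $m$ independent copies of $\log(n^{-1}\sum_{j\le n}Z_j^2)$. This variable has mean $O(1/n)$, variance asymptotic to $2/n$, and fourth central moment $O(1/n^2)$. By Lyapunov's central limit theorem, $\theta^{-1}\log t_0$ converges in law to $\mathcal N(0,2\kappa^2)$. So $\mathbb P(\log t_0\ge40\theta)\ge c(\kappa)$ for large $n$. Condition on such a value of $t_0$.

Since the coefficients of $Y$ are nonnegative, Minkowski's inequality gives $\mathbb EY(\sqrt tZ)^2\le12F(t)^2$. The martingale $\mathcal M_j=\prod_{i<j}t_{i+1}/F(t_i)$ therefore satisfies
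$$\mathbb E(\mathcal M_m-1)^2\le(1+12/n)^m-1\le24\theta^2.$$
By Doob's inequality, $\max_j|\mathcal M_j-1|\le10\theta$ with probability at least $1/2$. On that event $|\log\mathcal M_j|\le20\theta$ for all $j$.

Work on this event, and put $w_j=\log(t_j/\mathcal M_j)$. Then $w_0\ge40\theta$ and $w_{j+1}-w_j=\log(F(t_j)/t_j)$. By (6.2) and induction,
$$\log t_j\ge w_j/2,\qquad w_{j+1}\ge w_j+\frac\theta{16}\min\{w_j^2,1\}.$$
If $w_m\le1$, then $1/w_{j+1}\le1/w_j-\theta/32$ for all $j<m$. This gives $1/w_m\le1/(40\theta)-1/(32\theta)<0$, which is impossible. Hence $w_m>1$ and $t_m\ge e^{1/2}>3/2$. $\square$

## 7. Normal approximation of deep random Gaussian NNs

### 7.1. Measurable activation functions

**Theorem 7.1.** *Let $\varepsilon\in(0,1)$. Suppose that either $v_\ell\ge2+\varepsilon$ for all $\ell$, or $\varepsilon\le v_\ell\le2-\varepsilon$ for all $\ell$. Then, for every depth, all widths and every output dimension,*
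$$c(\varepsilon)\min\{1,\mathcal R\}\le\Delta_c(\mathbf v)\le\Delta_{TV}(\mathbf v)\le C(\varepsilon)\min\{1,\mathcal R\},$$
*where $\mathcal R$ is given by (1.1). The lower bound only requires $v_\ell\ge\varepsilon$ for all $\ell$. It persists under the restriction to $C_b=C_W=1$ and $\sigma\in C_c^\infty(\mathbb R)$.*

**Remark 7.2.** The upper bound applies to every network with $\mathbb E\sigma(\sqrt{K_\ell}Z)^4<\infty$ for $\ell\le L$, that is, whenever the constants $c_k$ of Theorem 3.3 are finite. Indeed, taking $v_\ell=\max\{3,v(Y_\ell)\}$ gives
$$d_{TV}(\mathbf z^{(L+1)},\mathbf z)\le Cd\sum_{k=1}^L\frac{v_k}{n_k}\prod_{j=k+1}^L\Lambda(v_j)^2,\tag{7.1}$$
with an absolute constant $C$. At fixed depth and equal widths, the factor $d^{59/24}n^{-1/2}$ of [1] becomes $d/n$. For one input, (7.1) also removes the smoothness, growth and comparable-width assumptions from the total variation bounds of [6, 9].

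**Remark 7.3.** No Wasserstein bound holds under this assumption. Take $L=2$, $C_b=C_W=1$, $\mathbf x=0$ and $\sigma(y)=e^{y^2/32}$. Then $K_1,K_2<4$, so the required fourth moments are finite. However, the conditional variance of $z_1^{(2)}$ exceeds $16$ with positive probability, and so $\mathbb E\sigma(z_1^{(2)})=\infty$. At every finite width, neither $\mathcal O_2$ nor the output is integrable.

*Proof of Theorem 7.1.* Put $\lambda_\ell=\Lambda(v_\ell)$, so that $\mathcal R=\Sigma+dS$.

*Upper bound.* Suppose that all $v_\ell\ge2+\varepsilon$. By Proposition 4.1, Theorem 5.1(i) applies with $\rho=\Lambda(2+\varepsilon)$ and an absolute $M$. By (3.2) and Lemma 2.1(i), with $A$ the whole space, the distance is at most $C(\varepsilon)dS$.

In the other case, Theorem 5.1(ii) and Lemma 2.1(i) bound the distance by
$$C(\varepsilon)\sum_k\frac{v_k}{n_k}\big(1+\sqrt d\,\Pi_k+d\,\Pi_k^2\big).$$
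It remains to note that $\sqrt d\,\Pi_k\le1+d\,\Pi_k^2$.

*Lower bound.* Lemmas 6.1 and 6.3 give $\Delta_c(\mathbf v)\ge c(\varepsilon)\min\{1,\Sigma\}$. So it suffices to prove $\Delta_c(\mathbf v)\ge c(\varepsilon)\min\{1,dS\}$ when $\Sigma\le1$.

Take the extremal profiles $Y_\ell=Y_{v_\ell}^*$. They satisfy the convexity and monotonicity hypothesis of Lemma 6.2, with $\mathbb EG_\ell(Z)=\Lambda(v_\ell)$. We check (6.1).

If $v_\ell\le2$, the two variables $U$ are $\lambda_\ell(Z^2-1)$ and $Z^2-1$, so (6.1) holds with $M=M(\varepsilon)$.

If $v_\ell>2$, use the notation of (4.1). Both $Y_\ell(Z)$ and $G_\ell(Z)/\lambda_\ell$ vanish on $\{Z^2<a\}$. On $\{Z^2>a\}$, with $O=Z^2-a$, they equal
$$\frac{O}{p\,\mathbb EO}\qquad\text{and}\qquad\frac{a+O}{p(a+\mathbb EO)},$$
and both are at most $(1+O)/p$. By (4.1), their $k$-th moments are at most $Cp^{1-k}\le Cv_\ell^{k-1}$ for $k=2,4$. This gives (6.1).

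Lemmas 6.1 and 6.2 now yield the claim. $\square$

### 7.2. The critical case

**Theorem 7.4.** *Let $v_\ell=2$ for all $\ell$. Then*
$$\Delta_{TV}(\mathbf v)\le C(d+L)\sum_{k=1}^L\frac1{n_k}.$$
*Conversely, let $\kappa\in(0,1]$. If all hidden widths equal $n$ and $L(d+L)\ge8\kappa^2n$, then $\Delta_c(\mathbf v)\ge c(\kappa)$.*

*Proof.* Theorem 5.1(iii) and Lemma 2.1(i) give the bound $C(L+\sqrt{dL}+d)\Sigma$, which proves the first claim.

For the converse, suppose first that $dL\ge4\kappa^2n$ or $n<n_*(\kappa)$. Then $\mathcal R\ge c(\kappa)$, and the lower bound of Theorem 7.1 applies. Otherwise $L\ge2\kappa\sqrt n$ and $n\ge n_*(\kappa)$, so Lemmas 6.1 and 6.4 apply. $\square$

Theorem 7.4 identifies when the error vanishes, but we do not claim that its upper bound has the exact order below that threshold. Together with Theorem 7.1 it gives the following.

**Corollary 7.5.** *Fix $v>0$, and let $v_\ell=v$ and $n_\ell=n$ for $1\le\ell\le L$. Let $n\to\infty$, with $L$ and $d$ depending arbitrarily on $n$. For $s=c,TV$, we have $\Delta_s(\mathbf v)\to0$ if and only if*
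$$\begin{cases}d+L=o(n),&v<2,\\ L(d+L)=o(n),&v=2,\\ d\,\Lambda(v)^{2L}=o(n),&v>2.\end{cases}$$

### 7.3. Lipschitz activation functions

In the preceding lower bounds the activation may depend on the architecture. In the next theorem it is fixed.

**Theorem 7.6.** *Let $g>1$, and let $\alpha$ and $\mu(g)$ be as in (4.2).*

(i) *Suppose that $C_W\mathrm{Lip}(\sigma)^2\le g$. For every input there is $C=C(g,\sigma,C_b,C_W,\mathbf x)$ such that, for all $L,n_1,\dots,n_L,d$,*
$$d_{TV}(\mathbf z^{(L+1)},\mathbf z)\le Cd\sum_{k=1}^L\frac{\mu(g)^{2(L-k)}}{n_k}.$$

(ii) *Let $1<\lambda<\mu(g)$ and $\sigma(y)=\mathrm{sign}(y)(|y|-\alpha)_+$. There are $C_b>0$, $C_W\le g$, an input $\mathbf x$ and $c=c(g,\lambda)$ such that, for all $L,d$ and all widths with $\sum_k1/n_k\le1$,*
$$d_c(\mathbf z^{(L+1)},\mathbf z)\ge c\min\Big\{1,\ d\sum_{k=1}^L\frac{\lambda^{2(L-k)}}{n_k}\Big\}.$$

*In particular, $\mu(g)$ cannot be replaced by a smaller number in (i).*

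*Proof of (i).* Let $u_\ell=\log K_\ell$ for all $\ell\ge1$. We first show that
$$\sum_{\ell\ge1}(u_\ell-u_{\ell+1})_+<\infty.\tag{7.2}$$
The argument is a quantitative relative of Coppel's convergence theorem for interval maps without 2-cycles [8].

The function
$$\sqrt K\,\Phi(K)=C_b\sqrt K+\frac{C_W}{\sqrt{2\pi}}\int_{\mathbb R}\sigma(y)^2e^{-y^2/(2K)}\,dy$$
is nondecreasing. So, with $\varphi(u)=\log\Phi(e^u)$, the function $\varphi(u)+u/2$ is nondecreasing.

If two consecutive terms of $(u_\ell)$ coincide, the sequence is constant from there on. Split the part before this into maximal monotone runs. Suppose that a decreasing run ends with the step from $u_i$ to $u_{i+1}$. For $u\in[u_{i+1},u_i]$,
$$\varphi(u)\le\varphi(u_i)+\frac{u_i-u}2\le\frac{u_i+u_{i+1}}2.$$
Thus the next run never passes this midpoint. The symmetric statement holds after an increasing run. Hence the variation of each run is at most half that of the preceding one. Since $u_\ell\ge\log C_b$, the first run has finite variation unless it increases forever. In either case (7.2) holds.

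Put $g_\ell=g\max\{1,K_\ell/K_{\ell+1}\}$. By (3.1), $\mathrm{Lip}(\sqrt{Y_\ell})^2\le g_\ell$. By (7.2) and the smoothness of $\mu$, both $\sup_\ell g_\ell$ and $\prod_\ell\big(\mu(g_\ell)/\mu(g)\big)$ are finite. Proposition 4.2 lets us apply Theorem 5.1(i) with
$$\lambda_\ell=\mu(g_\ell),\qquad\rho=\mu(g),\qquad v_\ell=4\sup_jg_j,\qquad M=\log(e+v_1).$$
Lemma 2.1(i) and (3.2) complete the proof.

*Proof of (ii).* Let $\eta=1-\lambda/\mu(g)$. Take $C_b=\eta$, $C_W=(1-\eta)g$ and $\|\mathbf x\|^2=n_0/g$. Then $K_\ell=1$ for all $\ell$, and every layer has the profile
$$Y(z)=\eta+(1-\eta)g(|z|-\alpha)_+^2.$$
The derivative of $Y(\sqrt t\,z)$ in $t$ is $(1-\eta)g|z|(|z|-\alpha/\sqrt t)_+$. It is nonnegative and nondecreasing in $t$, and its Gaussian mean at $t=1$ is $\lambda$. All moments are finite and $\Sigma\le v(Y)$, so Lemma 6.2 applies with $M=M(g,\lambda)$. Lemma 2.1(ii) and (3.2) give the bound.

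For the last assertion, take $d=1$ and all widths equal to $\lceil\lambda^{2L}\rceil$, and let $L\to\infty$. The distance stays bounded away from zero, whereas the bound in (i) with any base smaller than $\lambda$ would tend to zero. $\square$

## 8. Localization of the output

The bounds of [1] were motivated by the problem of estimating $\mathbb P(\mathbf z^{(L+1)}\in V)$ for convex sets $V$ without simulation. By (7.1), the Gaussian probability $\mathbb P(\mathbf z\in V)$ approximates it for every Borel set $V$. The error is controlled by the second and fourth moments of the $L$ variables $\sigma(\sqrt{K_\ell}Z)$.

The proof of Lemma 2.1(ii) uses only centered Euclidean balls. All our lower bounds therefore hold already for localization in such balls. In the regimes of Theorem 7.1, no estimate based only on the architecture and on $\mathbf v$ can do better than $\min\{1,\mathcal R\}$, up to a constant factor.

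For a Lipschitz network started at a fixed point of $\Phi$, with fixed $d$ and equal widths, each of the bounds below becomes small once $n\gg\lambda^{2L}$. The table lists rounded values of the base $\lambda$.

| $g=C_W\mathrm{Lip}(\sigma)^2$ | 2 | 10 | 100 |
|---|---|---|---|
| [1], with $\sigma(0)=0$: $4\sqrt6\,g$ | 19.6 | 98.0 | 980 |
| [2], through the Wasserstein distance: $\sqrt g$ | 1.41 | 3.16 | 10 |
| Theorem 7.6, optimal for $d_c$ and $d_{TV}$: $\mu(g)$ | 1.37 | 2.38 | 4.05 |

These are worst-case statements, and a particular activation can behave much better. We have not computed the multiplicative constants, so the table compares growth with depth rather than numerical error bounds at a given width.
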